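# Structural Identification of Partially Observable Markov Decision Processes without Rational Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural models of dynamic choice usually assume that the controller's model of the environment is correct, and that the discount factor and the distribution of reward shocks are known. When the state is fully observed, choices alone cannot test these assumptions. We show that all three can generically be dropped when the controller tracks a hidden state with at least three values. The choice probabilities of one stationary controller determine the smallest number of hidden states that explains them. Among models of that size, they determine the controller's subjective probability of every sequence of observations, the discount factor, and the rewards up to scale, shaping and intercepts. If there are at least as many states as actions, they also determine the shock distribution nonparametrically. The result holds for almost every parameter value and almost every small perturbation of a given analytic shock distribution. A second theorem covers the unperturbed logit model with the usual transition and observation matrices and fewer observations than states.

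## I. Introduction

A manager who rarely overhauls a machine may find overhauls expensive, may believe that the machine wears slowly, or may care little about the future. These explanations lead to different predictions and call for different interventions. In a fully observed stationary Markov decision process (MDP) they cannot be told apart: any transition law and any discount factor reproduce the observed choices once the rewards are adjusted [2], [3]. Applied work therefore fixes the discount factor and the shock distribution, and equates the controller's expectations with the actual dynamics. The alternative is to measure expectations directly [4].

Chang, Garcia, Wang and Sun [1] extend structural estimation to partially observable Markov decision processes (POMDPs) under the same assumptions. They also take the number of hidden states as known, and ask what can be identified when it is not.

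In this paper we show that partial observability separates beliefs from preferences. We let the controller plan with a *subjective* POMDP, which need not resemble the process that generates the observations. The modeler knows only the probability of each action after each history.

The argument has two parts. First, the rates at which choice probabilities settle along a repeated observation reveal how the controller updates beliefs (Theorem 1). This does not reveal how likely the controller considers each observation, because Bayes' rule is unchanged when a likelihood is rescaled. Second, optimality imposes an overdetermined linear differential equation on any rival explanation of the choices. The rival's shock distribution does not appear in this equation. Generically the equation forces the rival to have the same forecasts and discount factor (Theorem 2, our main result). Theorem 3 treats a fixed shock distribution, such as the Gumbel law used in [1].

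Section II reviews related work and Section III sets up the model. Section IV states the identification results, Section V illustrates them, and Section VI concludes. Proofs are in the Appendix.

## II. Literature Review

The basic non-identification results for MDPs are due to Rust [2] and Magnac and Thesmar [3], the latter building on the inversion of Hotz and Miller [5]. See [6] for a recent survey. Later work recovers individual primitives from additional restrictions.

The work closest to our question is that of An, Hu and Xiao [7]. They identify subjective transitions of an observed state from variation over a finite horizon or, with an infinite horizon, from an additional state variable about which beliefs are correct. Beliefs in dynamic games are treated in [8]. The discount factor can be restricted or identified through exclusion restrictions [9], parametric payoffs [10] or shape restrictions [11]. The shock distribution is studied in [12], [13]. The papers [9]–[13] assume rational expectations.

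In inverse reinforcement learning, rewards are at best identified up to potential shaping [14], [15], and behavior cannot in general be decomposed into a reward and a planner [16]. Methods that fit a subjective POMDP to behavior are developed in [17], [18]. Our results give conditions under which the target of such a fit is unique. Inverse filtering [19] recovers a hidden Markov model from its posteriors, whereas here the posteriors are not observed. The change of basis that remains in our results is familiar from hidden Markov models [20].

We borrow three techniques. Analyticity is obtained from complex contraction of the filter, as in [21]. The transversality argument, and the use of rapidly oscillating perturbations to verify its hypothesis, follow the method that Henry [22] developed for boundary value problems. The last step for Theorem 3 is a subharmonicity argument for a result going back to Julia and Tsuji; see [23].

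## III. A POMDP Model with Subjective Beliefs

Let $A=\{0,\dots,k\}$, $k\ge1$, be the set of actions. Let $Z$ be a finite set of observations, with $|Z|\ge2$ and a fixed initial observation $z_0$. The controller believes that there is a hidden state $s\in\{1,\dots,n\}$ with dynamics $P(z',s'|z,s,a)>0$. Beliefs are row vectors in the unit simplex $X$, and $x_0\in X$ is the prior.

We call $e=(z,a,z')$ an *edge* from $z$ to $z'$ and write $M_e(s,s')=P(z',s'|z,s,a)$. For a path $w=e_1\cdots e_t$, possibly empty, put
$$M_w=M_{e_1}\cdots M_{e_t},\qquad \sigma_w(x)=xM_w\mathbf 1,\qquad \lambda_w(x)=\frac{xM_w}{\sigma_w(x)} .$$
A *history* $\zeta$ is a path from $z_0$, and the belief after it is $x(\zeta)=\lambda_\zeta(x_0)$. The number $\sigma_\zeta(x_0)$ is the controller's *forecast*: the subjective probability of the observations in $\zeta$ given its actions. For a function $f$ on $Z\times X$, we write $f\circ\lambda_w$ for $x\mapsto f(z',\lambda_w(x))$, where $z'$ is the endpoint of $w$.

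The reward is $r_{z,a}(s)+\epsilon_a$ and the discount factor is $\beta\in[0,1)$. The shock vector $\epsilon$ is privately observed, has law $\mu$, and is independent over time and of everything else.

Let $\Theta$ be the set of parameters $\theta=(M,r,\beta)$ with $n$ states. We also consider the *factored* class $\Theta^F$, in which
$$M_{(z,a,z')}=T_aD_{z'},\qquad r_{z,a}=r_a .$$
Here the $T_a$ are positive stochastic matrices, and the $D_z$ are diagonal matrices with positive diagonals and $\sum_zD_z=I$. We parametrize $\Theta^F$ by $(T,D,r,\beta)$. Both parameter sets are convex, and each carries its own Lebesgue measure.

### A. Soft Bellman Equation

For $u\in\mathbb R^k$ let $g(u)=E\max\{\epsilon_0,u_1+\epsilon_1,\dots,u_k+\epsilon_k\}$. We call $\mu$ *regular* if it has a finite mean, $g$ is real-analytic, and the Hessian $H$ of $g$ is positive definite everywhere. Independent Gumbel shocks and nondegenerate Gaussian shocks are regular. So is the sum of either with any independent integrable vector. A *structure* is a triple $(x_0,\theta,\mu)$ with $\mu$ regular.

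Write $\mathcal P_af=\sum_{z'}\sigma_e\,(f\circ\lambda_e)$, where $e=(z,a,z')$. As in [1], the value function is the unique bounded solution of
$$Q_a=xr_{z,a}+\beta\mathcal P_aV,\qquad u_a=Q_a-Q_0,\qquad V=Q_0+g(u). \tag{1}$$
The choice probabilities are $\pi_a=\partial_ag(u)$ for $a\ge1$, and $\pi_0=1-\sum_{a\ge1}\pi_a$.

The function $g$ is strictly convex and differs from $\max\{0,u_1,\dots,u_k\}$ by a bounded amount. Hence $\nabla g$ is an analytic diffeomorphism onto the open simplex of choice probabilities. In particular $V-Q_a=\psi_a(\pi)$, where $\psi_a$ depends only on $\mu$ [5].

**Lemma 1.** *For regular $\mu$, the functions $V$, $Q_a$ and $\pi_a$ are real-analytic in $(x,\theta)$.*

With $d$ denoting the differential in $x$, (1) gives the envelope equation
$$dV=\sum_{a\in A}\pi_a\,dQ_a. \tag{2}$$

## IV. Model Identification

We assume nothing about the actual environment except that every finite history has positive probability. The distribution of the data then determines the choice probabilities after every history.

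**Definition 1.** Two structures are *observationally equivalent* if they have the same choice probabilities after every history. A *rival* of a structure with $n$ states is an observationally equivalent structure with $\tilde n\le n$ states.

The primitives of a rival carry a tilde. Its prior, dynamics, rewards, discount factor and regular shock law are all unrestricted.

For each $z$ consider the loops $e_z=(z,0,z)$ and $e'_z=(z,1,z)$. Let $p_z\in X$ be the left Perron vector of $M_{e_z}$. Let $m_1,\dots,m_{n-1}$ be the other eigenvalues of $M_{e_z}$ divided by its Perron root. When these are distinct, take right eigenvectors $v^0,\dots,v^{n-1}$, with $v^0>0$, and define the *eigencoordinates* $\xi_j(x)=xv^j/xv^0$. In these coordinates $p_z$ is the origin and $\lambda_{e_z}$ multiplies $\xi_j$ by $m_j$.

**Definition 2.** The pair $(\theta,\mu)$ is *nondegenerate* if $\beta>0$ and the following hold at every $z$.

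- **N1.** Every $M_e$ is invertible, and the $m_j$ are multiplicatively independent: $\prod_jm_j^{\alpha_j}\ne1$ for each nonzero integer vector $\alpha$.
- **N2.** For every $j$, $\xi_j(\lambda_{e'_z}(p_z))\ne0$ and $(\partial\pi_1/\partial\xi_j)(z,p_z)\ne0$.
- **N3.** For distinct paths $w,w'$ from $z$, the function $u\circ\lambda_w-u\circ\lambda_{w'}$ is not constant.
- **N4.** For each edge $e=(z,a,z')$ there is an action $b$ with $d\pi_a\wedge d(u_b\circ\lambda_e)\not\equiv0$.
- **N5.** If $k=1$, then $du_1\wedge d\ell\not\equiv0$ for every nonconstant affine function $\ell$. If $k\ge2$, then $du_1\wedge du_2\not\equiv0$.
- **N6.** If $n\ge|A|$, then $x\mapsto u(z,x)$ has rank $k$ somewhere.

These conditions do not involve the prior, and they are never imposed on a rival.

**Lemma 2.** *Let $n\ge3$ and let $\mu$ be regular. Then $(\theta,\mu)$ is nondegenerate for almost every $\theta\in\Theta$ and for almost every $\theta\in\Theta^F$.*

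### A. Identification of the Belief Update

**Theorem 1.** *Assume N1 and N2. Every rival has $\tilde n=n$. Moreover, there are invertible real matrices $C_z$ and numbers $c_e>0$ such that*
$$C_z\tilde M_e=c_eM_eC_{z'}\qquad\text{for every } e=(z,a,z'),$$
*and $\tilde x(\zeta)$ is a positive multiple of $x(\zeta)C_z$ for every history $\zeta$ ending at $z$.*

The numbers $c_e$ and the vectors $C_z\mathbf 1$ affect the controller's forecasts but not the way beliefs move. To determine them we must use the fact that the controller plans ahead.

### B. Identification of Forecasts, Discount Factor and Rewards

The shock law is one of the unknown primitives, so we need a notion of a typical law. Fix any regular $\mu^0$, any $\delta\in(0,1)$, and a sequence $y_1,y_2,\dots$ that is dense in the ball of radius $\delta$ in $\mathbb R^k$. For $\omega\in[0,1]^{\mathbb N}$, define $\mu^\omega$ as follows. Draw $\epsilon$ from $\mu^0$. Independently, add $(0,y_j)$ to it with probability $\delta2^{-j}\omega_j$, and leave it unchanged with the remaining probability. Then
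$$g^\omega=g^0+\sum_j\omega_j\gamma_j,\qquad \gamma_j=\delta2^{-j}\big(g^0(\cdot+y_j)-g^0\big). \tag{3}$$
Every $\mu^\omega$ is regular and is within $\delta$ of $\mu^0$ in total variation. If $\mu^0$ is Gumbel, these are mixed logit models. "Almost every $\omega$" refers to the product of uniform measures.

**Theorem 2.** *Let $n\ge3$. For almost every $\theta$ in $\Theta$, or in $\Theta^F$, the following holds for almost every $\omega$ and every prior $x_0$. Every rival of $(x_0,\theta,\mu^\omega)$ has these properties.*

1. *$\tilde n=n$ and $\tilde\beta=\beta$.*
2. *There are invertible matrices $C_z$ with $C_z\mathbf 1=\mathbf 1$, $\tilde x_0=x_0C_{z_0}$ and $\tilde M_e=C_z^{-1}M_eC_{z'}$. In particular, all forecasts of the two structures coincide.*
3. *There are $\rho>0$, vectors $\varphi_z$ and constants $\kappa_{z,a}$ such that*
$$C_z\tilde r_{z,a}=\rho\,r_{z,a}+\kappa_{z,a}\mathbf 1+\varphi_z-\beta\sum_{z'}M_{(z,a,z')}\varphi_{z'}. \tag{4}$$
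4. *If $n\ge|A|$, then the vectors $(\tilde\epsilon_a-\tilde\epsilon_0)_a$ and $\rho(\epsilon_a-\epsilon_0)_a$ have the same law after centering, and $\kappa_{z,a}=\rho E\epsilon_a-E\tilde\epsilon_a$.*

*Conversely, if $n\ge|A|$, every structure with these four properties is a rival.*

For $n\ge|A|$ the theorem thus gives the identified set exactly. Under the usual normalizations, namely centered shocks of a fixed scale and $r_{z,0}=0$, we have $\rho=1$, $\kappa=0$ and $\varphi=0$. The expected reward of each action after each history is then identified. In the factored class the change of basis disappears as well.

**Corollary 1.** *For almost every $\theta\in\Theta^F$ and almost every $\omega$, every factored rival has the same prior, transition matrices and observation matrices, up to a relabeling of the hidden states.*

*Remark 1.* In the unrestricted class the matrices $C_z$ cannot be removed. For an interior prior, any $C_z$ near $I$ with $C_z\mathbf 1=\mathbf 1$ gives a valid structure with the same choices and forecasts. This is true under rational expectations too. So in this class the uniqueness asserted in [1, Theorem 7] for an unknown prior can hold only up to a change of basis.

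*Remark 2.* Theorem 2 identifies $n$ as the smallest number of states that explains the choices. Some restriction on the size of a rival is necessary. To see this, make two copies of every state, put the prior on the first copy, and let each transition enter the two copies with equal probability. Give the copies the kernels $M_e\pm t_e\mathbf 1x_0M_e$, where the $t_e$ are small and $\sum_{z'}t_e\sigma_e(x_0)=0$. Give them rewards $r_{z,a}\pm t'_a\mathbf 1$. After the first period the two perturbations cancel. In the first period the forecasts change, and $t'_a$ can be chosen to offset the effect on $Q_a$.

*Remark 3.* The first stage of the estimator in [1] fits the dynamics to the observations, which presumes rational expectations. Theorem 2 justifies using only the choice part of the likelihood. By Gibbs' inequality, the population criterion $\sum_t2^{-t}E\log\tilde\pi(a_t|\zeta_t)$ is maximized exactly at the observationally equivalent structures.

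### C. A Fixed Shock Distribution

The exceptional set in Theorem 2 could contain $\omega=0$. The next result needs no perturbation of the shock law, so it applies to the logit model itself.

**Theorem 3.** *Let $|Z|<n$ and let $\mu$ be any regular law. For almost every $\theta\in\Theta^F$ and every prior, every factored rival has the same $(x_0,T,D)$ up to a relabeling of the states. If also $\tilde\mu=\mu$, then $\tilde\beta=\beta$ and, after the relabeling, $\tilde r_a=r_a+\varphi-\beta T_a\varphi$ for some vector $\varphi$ and all $a$.*

## V. Illustration: Equipment Maintenance

Suppose a manager sees a pass or fail inspection each month and chooses between routine maintenance and an imperfect overhaul.

If the manager treats the last inspection as the state, we are in the MDP case $n=1$. Choose any transition law, discount factor and regular shock law, and any function $\tilde V$ on $Z$. The rewards
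$$\tilde r_a=\tilde V-\tilde\beta\tilde{\mathcal P}_a\tilde V-\tilde\psi_a(\pi)$$
reproduce the observed choices. The data cannot distinguish optimism, impatience and high overhaul costs.

Now suppose the manager regards inspections as noisy evidence about three conditions: good, worn and failing. Then $|Z|=2<n=3$. With Gumbel shocks, Theorem 3 generically identifies the perceived wear rates, the perceived effect of an overhaul, the perceived error rates of the inspection, the prior and the discount factor. Costs are identified once those of routine maintenance are fixed. If the shock law is unknown and generic, Theorem 2 and Corollary 1 give the same conclusions up to the units and location of the shocks, for any number of inspection outcomes. Rational expectations becomes testable, since the identified forecasts can be compared with observed frequencies.

## VI. Conclusions

When a controller tracks a hidden state, choices alone generically reveal the smallest model that explains them, including its forecasts and discount factor. No exclusion restriction, finite horizon, second environment or assumption of correct beliefs is needed.

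Several questions remain open. Theorems 2 and 3 do not cover two hidden states or kernels with zero entries. The unperturbed logit model is covered only under the hypotheses of Theorem 3. Finally, our results concern population choice probabilities and give no rates of estimation.

## VII. Appendix

### A. Analyticity and Nondegeneracy

On the interior of $X$ use the coordinates $\log x\in\mathbb R^n/\mathbb R\mathbf 1$, with the norm $\|y\|=\max_{i,j}|y_i-y_j|$ for real or complex $y$. In these coordinates the derivative of $\lambda_e$ is the positive stochastic matrix with $(j,i)$ entry $x_iM_e(i,j)/(xM_e)_j$. Its norm is therefore less than one, uniformly on compact sets. We measure one-forms in the dual norm.

**Proof of Lemma 1.** Let $\Theta_0$ be a compact convex subset of either parameter set, and let $\bar\beta<1$ bound $\beta$ on it. Let $B$ be a closed ball, in the coordinates above, containing every $\lambda_e(X)$ for $\theta\in\Theta_0$. Give pairs $(y,\theta)$ the norm $\max\{\|y\|,N|\theta|\}$.

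For large $N$ and small $\varepsilon$, each $\lambda_e$ has Lipschitz constant less than one on the complex $\varepsilon$-neighborhood $\Omega\times U$ of $B\times\Theta_0$. It therefore maps $\Omega\times U$ into a relatively compact subset of $\Omega$. Also $(y,\theta)\mapsto(\lambda_e,\theta)$ has derivative of norm at most one.

The value iterates $V^j$, started from zero, are uniformly bounded on $B\times\Theta_0$. Suppose $V^j$ is holomorphic on $\Omega\times U$ with derivative bounded by $K$, where $K\varepsilon\le1$. Then the derivative of each $Q_a$ is at most $C+(\bar\beta+C\varepsilon)K$, with $C$ independent of $j$, $K$ and $\varepsilon$. So $u$ stays within $O((K+1)\varepsilon)$ of a fixed real compact set.

When $(K+1)\varepsilon$ is small, it follows that $V^{j+1}$ is holomorphic and that $\sum_a|\pi_a|\le1+C(K+1)\varepsilon$. Its derivative is then at most
$$\big(1+C(K+1)\varepsilon\big)\big(C+(\bar\beta+C\varepsilon)K\big).$$
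This is at most $K$ if $K=2C/(1-\bar\beta)$ and $\varepsilon$ is small. By induction and Montel's theorem, $V$ has a bounded holomorphic extension to $\Omega\times U$. One more application of (1) gives analyticity on all of $X$. ∎

These bounds are uniform over the family (3). Since $V$ is continuous in $(\theta,\omega)$, so are its derivatives in $x$.

**Proof of Lemma 2.** The condition $\beta>0$ fails only on a null set. Each other condition follows from the nonvanishing of countably many analytic functions of $\theta$. It suffices to show that each of these is nonzero at some factored parameter. We may use $\beta=0$, where $u_a=x(r_a-r_0)$.

*N1.* The product $T_aD_z$ ranges over a set with nonempty interior. Indeed, if $M$ is near half of an invertible positive stochastic matrix, solve $D_z^{-1}\mathbf 1=M^{-1}\mathbf 1$ and put $T_a=MD_z^{-1}$. This gives invertibility. For a given $\alpha$, clear denominators in $m^\alpha-1$ and multiply over all orderings of the eigenvalues. The result is a nonzero polynomial in the entries of $M$.

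*N2.* Given N1, the conditions say that $p_zM_{e'_z}$ is a cyclic vector for $M_{e_z}$, and that $d\pi_1(p_z)$ is a cyclic covector for the derivative of $\lambda_{e_z}$ at $p_z$. Both are determinant conditions. Taking $T_1$ with equal rows gives the first vector any direction in an open set. Varying $r_1$ at $\beta=0$ gives the second any direction.

*N3.* Take $\beta=0$, $r_0=0$, invertible $M_e$, and $r_1$ not parallel to $\mathbf 1$. Then $u_1\circ\lambda_w=xM_wr_1/xM_w\mathbf 1$ is a fraction in lowest terms. Two such fractions can differ by a constant only if $M_w\mathbf 1$ and $M_{w'}\mathbf 1$ are parallel.

To exclude this, let $p$ be the uniform row vector. Let the vectors $o_z$ be the vertices of a small regular $|Z|$-gon centered at zero in $\ker p$. Put
$$D_z=\frac{\operatorname{diag}(\mathbf 1+o_z)}{|Z|},\qquad T_a=(1-\varepsilon_a)\mathbf 1p+\varepsilon_aI,\qquad \varepsilon_a=(a+1)\varepsilon .$$
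Normalize columns by $py=1$. On a ball of radius $R\varepsilon$ about $\mathbf 1$, the matrix $T_aD_z$ acts by
$$y\mapsto\mathbf 1+\varepsilon(a+1)o_z+O(\varepsilon^2).$$
The vectors $(a+1)o_z$ are distinct and nonzero. For large $R$ and small $\varepsilon$, these maps therefore send the ball injectively into itself, with disjoint images that omit $\mathbf 1$. Hence the direction of $M_w\mathbf 1$ determines $w$, given its starting point.

*N4.* Take $\beta=0$, $D_z=I/|Z|$, $T_a=T$ and $r_a=r$, with all other rewards zero. Since $n\ge3$, we can choose $\mathbf 1,r,Tr$ linearly independent. Then $d\pi_a$ is a positive multiple of $d(xr)$, and some $u_b\circ\lambda_e$ equals $\pm xTr$.

*N5 and N6.* The rank conditions hold at $\beta=0$ for suitable rewards. For N5 with $k=1$, take the preceding example with $a=1$, let $T_0$ have equal rows, and let $\beta$ be small. Then
$$du_1=d(xr)+\beta g'(xTr)\,d(xTr)+O(\beta^2).$$
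At two points with different values of $xTr$, these covectors are linearly independent for small $\beta>0$. ∎

### B. Identification of the Belief Update

**Lemma 3.** *Let $N$ be a matrix of spectral radius less than one, let $F=\sum_\alpha F_\alpha y^\alpha$ be holomorphic near zero, and fix a vector $y$. For large $t_0$, the series $\sum_{t\ge0}F(yN^{t_0+t})s^t$ extends meromorphically to $\mathbb C$. Its poles are reciprocals of nonzero monomials in the eigenvalues of $N$.*

*If $N=\operatorname{diag}(m)$ has nonzero, multiplicatively independent entries, the principal part at $m^{-\alpha}$ is*
$$\frac{F_\alpha\,y^\alpha\,m^{t_0\alpha}}{1-m^\alpha s}.$$
*In that case, if $y$ has no zero entry and $F(yN^t)=0$ for all large $t$, then $F\equiv0$.*

**Proof.** Choose $q<1$ larger than the spectral radius. The Taylor terms of degree less than $J$ contribute a rational function with poles of the stated kind. The remainder is $O(q^{Jt})$, so it contributes a function holomorphic on $|s|<q^{-J}$. Let $J\to\infty$. In the diagonal case the numbers $m^\alpha$ are distinct, which gives the principal parts and the last assertion. ∎

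**Proof of Theorem 1.** Fix $z$ and write $e,e',p$ for $e_z,e'_z,p_z$. If $\zeta$ ends at $z$, then $x(\zeta e^te')\to\lambda_{e'}(p)$. By N2, some history $\zeta^*$ ending at $z$ has a belief with no zero eigencoordinate. Lemma 3, applied along $\zeta^*e^t$, gives the following.

**(U)** An analytic function on a connected neighborhood of $p_z$ that vanishes at the beliefs reached at $z$ vanishes identically.

*Step 1: the two beliefs are related by a monomial map.* Let $\tilde p$ and $\tilde v^0$ be the left and right Perron vectors of $\tilde M_e$. In the coordinate $\tilde x/(\tilde x\tilde v^0)-\tilde p/(\tilde p\tilde v^0)$, the map $\tilde\lambda_e$ is linear. Its eigenvalues $\tilde m_1,\dots,\tilde m_{\tilde n-1}$ lie in the open unit disc.

The two structures give the same sequence of values of $\pi_1$ along $\zeta^*e^t$. By N2 and Lemma 3, its generating function has a pole at each $1/m_j$. Hence $m_j=\tilde m^{\Gamma_j}$ for some nonnegative integer vector $\Gamma_j$.

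By N1 the vectors $\Gamma_1,\dots,\Gamma_{n-1}$ are linearly independent. Since $\tilde n\le n$, we get $\tilde n=n$, and the matrix $\Gamma$ with these rows is nonsingular. Every $\tilde m_i$ occurs in some $m_j$, so it is nonzero. The $\tilde m_i$ are also multiplicatively independent, because a nonzero multiple of any integer vector is an integer combination of the $\Gamma_j$. Thus the rival has eigencoordinates $\tilde\xi$.

For any history $\zeta$ ending at $z$, compare the principal parts at $1/m_j$ along $\zeta e^t$. This gives
$$\xi_j(x(\zeta))=K_j\,\tilde\xi(\tilde x(\zeta))^{\Gamma_j},$$
with $K_j$ independent of $\zeta$. Taking $\zeta=\zeta^*$ shows that $K_j\ne0$ and that $\tilde x(\zeta^*)$ has no zero eigencoordinate. So (U) holds for the rival as well. Denote this monomial map by $\Xi$.

*Step 2: the map is projective.* The identity $\Xi\circ\tilde\lambda_{e'}=\lambda_{e'}\circ\Xi$ holds at reached beliefs, and hence near $\tilde p$ by (U). The Jacobian determinant of $\Xi$ is $\det\Gamma\cdot\prod_j\xi_j/\prod_i\tilde\xi_i$. So the Jacobian of the right side is not identically zero, and $\tilde M_{e'}$ must be invertible.

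The point $\Xi(\tilde\lambda_{e'}(\tilde p))=\lambda_{e'}(p)$ has no zero eigencoordinate, by N2. The same is then true of $\tilde\lambda_{e'}(\tilde p)$, so the left side has nonzero Jacobian at $\tilde p$. It follows that the derivative of $\Xi$ at the origin is invertible. Every $\Gamma_j$ is therefore a unit vector, and $\Xi$ is linear in eigencoordinates. Thus $\tilde x(\zeta)$ is parallel to $x(\zeta)C_z$ for an invertible complex matrix $C_z$.

*Step 3: the remaining assertions.* By (U), $xC_z$ is parallel to $x\overline{C_z}$ for all $x$. So $\overline{C_z}$ is a multiple of $C_z$, and we may take $C_z$ real. For any edge $e$, (U) likewise shows that $xC_z\tilde M_e$ is parallel to $xM_eC_{z'}$ for all $x$. Since $M_eC_{z'}$ is invertible, $C_z\tilde M_e=c_eM_eC_{z'}$ for a real $c_e\ne0$.

Write $x(\zeta)C_z=t(\zeta)\tilde x(\zeta)$. Appending $e$ to $\zeta$ multiplies the sign of $t$ by the sign of $c_e$. If $w$ is a nonempty closed path, then $x(\zeta w^j)C_z$ converges to a nonzero vector, so the sign of $t(\zeta w^j)$ is eventually constant. Hence the product of the $c_e$ around any closed path is positive. The sign of $t(\zeta)$ therefore depends only on the endpoint of $\zeta$. Changing the signs of some $C_z$ makes every $t(\zeta)$ and every $c_e$ positive. ∎

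### C. Identification of Forecasts, Discount Factor and Rewards

Fix $\theta$, and consider a rival of a nondegenerate structure $(x_0,\theta,\mu^\omega)$. We first express the rival in the true belief coordinates.

Let $\mathcal X_z$ be the closed convex hull of the points $\lambda_w(p_{z''})$, over all $z''$ and all paths $w$ from $z''$ to $z$. Let $\mathcal X$ be the disjoint union of these sets. They depend only on $\theta$, are compact in the interior of $X$, and satisfy $\lambda_e(\mathcal X_z)\subset\mathcal X_{z'}$. They have nonempty interior, by N2 and Lemma 3 applied to affine functions.

Each $\lambda_w(p_{z''})$ is a limit of reached beliefs. So for $x\in\mathcal X_z$, the nonzero vector $xC_z$ lies in the cone generated by the rows of the matrices $\tilde M_e$. It is therefore strictly positive.

Put $v_z=C_z\mathbf 1$, $\ell_{z,a}=C_z\tilde r_{z,a}$ and $b_e=\tilde\beta c_e$. Let $f$ and $q_a$ be the rival's functions $\tilde V$ and $\tilde Q_a$, evaluated at $xC_z/xv_z$. By Theorem 1,
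$$q_a=\frac{x\ell_{z,a}}{xv_z}+\mathcal S_af,\qquad \mathcal S_af=\sum_{z'}s_e\,(f\circ\lambda_e),\qquad s_e=b_e\frac{xM_ev_{z'}}{xv_z}. \tag{5}$$
Here $s_e\ge0$ and $\sum_{z'}s_e=\tilde\beta$. Write $\tilde u_a=q_a-q_0$.

By (U), the two structures have the same choice probabilities throughout $\mathcal X$. The rival's envelope equation (2) therefore reads
$$\mathcal F(\omega,\eta,f):=df-\sum_a\pi^\omega_a\,dq_a=0,\qquad \eta=(b,v,\ell). \tag{6}$$
The vector $\eta$ has finite dimension, and $\tilde\mu$ does not appear. We regard $\mathcal F$ as defined by (5) and (6) for all $f\in C^1(\mathcal X)$ and all $\eta$ with $xv_z>0$ on $\mathcal X_z$. It takes values in the continuous one-forms on $\mathcal X$.

The derivative of $\mathcal F$ in $f$ is
$$\mathcal Eh=dh-\sum_a\pi_a\,d(\mathcal S_ah)=(I-\mathcal L)\,dh-\mathcal Bh. \tag{7}$$
Here, with sums over the edges $e=(z,a,z')$ leaving $z$,
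$$\mathcal L\alpha=\sum_e\pi_as_e\,\lambda_e^*\alpha,\qquad \mathcal Bh=\sum_e\pi_a\,(h\circ\lambda_e)\,ds_e,$$
and $\lambda_e^*$ denotes pullback. Since $\|\mathcal L\|\le\tilde\beta<1$, we have $\|h\|_{C^1}\le C(\|\mathcal Eh\|_\infty+\|h\|_\infty)$. The embedding $C^1(\mathcal X)\subset C^0(\mathcal X)$ is compact. Hence $\mathcal E$ has a finite-dimensional kernel and closed range.

Next let $\mathcal U$ be a closed ball containing $u(\mathcal X)$ in its interior. Linearizing (1) with respect to $g$ in a direction $\gamma\in C^1(\mathcal U)$ gives
$$\dot V=\gamma(u)+\beta\sum_a\pi_a\mathcal P_a\dot V,\qquad \dot u_a=\beta(\mathcal P_a-\mathcal P_0)\dot V,\qquad \dot\pi=H(u)\dot u+\nabla\gamma(u). \tag{8}$$
Define the bounded linear operator $\mathcal R\gamma=\sum_{a\ge1}\dot\pi_a\,d\tilde u_a$. By the implicit function theorem in $C^0(\mathcal X)$, we have $\partial\mathcal F/\partial\omega_j=-\mathcal R\gamma_j$. The derivatives of $\mathcal F$ in $\omega_j$, $\eta$ and $f$ are jointly continuous, with the product topology on $\omega$.

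Call the rival *persistent* if the closed subspace
$$\mathcal W=\{\gamma\in C^1(\mathcal U):\mathcal R\gamma\in\operatorname{range}\mathcal E\}$$
has finite codimension. We show that for almost every $\omega$ all rivals are persistent, and then that persistent rivals satisfy Theorem 2.

**Lemma 4.** *For each $\theta$, the set of $\omega$ for which $(\theta,\mu^\omega)$ is nondegenerate and has, for some prior, a rival that is not persistent is a null set.*

**Proof.** We first show that the $\gamma_j$ span a dense subspace of $C^1(\mathcal U)$. Let a continuous functional $\Lambda$ annihilate them. The analytic function $y\mapsto\Lambda(g^0(\cdot+y))$ is constant on a dense subset of a ball, and hence on $\mathbb R^k$. So $\Lambda$ annihilates all translates of all derivatives of $g^0$ of positive order.

Under $\mu^0$, the vector $(\epsilon_a-\epsilon_0)_a$ has distribution function $t\mapsto1-\sum_a(\partial_ag^0)(-t)$. Its density, reflected, is thus a combination of such derivatives. So the convolution of this density with the compactly supported distribution $\Lambda$ vanishes. The Fourier transform of $\Lambda$ is then zero near the origin. Since that transform is entire, $\Lambda=0$.

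Now fix a zero $(\omega,\eta,f)$ of $\mathcal F$ that comes from a rival that is not persistent. By density, the $\mathcal R\gamma_j$ span an infinite-dimensional space modulo the range of $\mathcal E$. Choose a finite index set $J$ for which they are independent modulo that range, with
$$|J|>\dim\eta+\dim\ker\mathcal E .$$
Let $\Pi$ be a bounded projection onto $\ker\mathcal E$. The map
$$(t,h)\mapsto\Big(\mathcal Eh-\sum_{j\in J}t_j\mathcal R\gamma_j,\ \Pi h\Big)$$
is injective and has closed range, so it is bounded below.

By the mean value inequality, the given zero has a closed convex neighborhood with the following property. Any two zeros in it whose coordinates $\omega_j$ agree for $j\notin J$ satisfy
$$|\omega'_J-\omega''_J|\le C\big(|\eta'-\eta''|+\|\Pi f'-\Pi f''\|\big).$$
Once the coordinates outside $J$ are fixed, the possible values of $\omega_J$ thus form a Lipschitz image of a subset of a space of dimension less than $|J|$. They form a null set.

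The set of $\omega$ arising from zeros in this neighborhood is the projection of a closed subset of a Polish space, so it is measurable for the completed measure. By Fubini's theorem it is null. The space of triples $(\omega,\eta,f)$ is separable and metrizable. Hence countably many such neighborhoods cover all zeros that come from rivals that are not persistent. ∎

We now test persistence against rapidly oscillating $\gamma$, and complexify all function spaces. For $\nu\in\mathbb R^k$ put $\Phi_w=\nu\cdot(u\circ\lambda_w)$. By N1–N4, every $\nu$ outside a countable union of proper subspaces has three properties:

- each $\Phi_w$ is nonconstant;
- $\Phi_w-\Phi_{w'}$ is nonconstant for distinct paths with the same starting point;
- $d\pi_a\wedge d\Phi_e\not\equiv0$ for each $e=(z,a,z')$.

Fix such a $\nu$ and an integer $K\ge0$. By avoiding countably many ratios, choose $t_0,\dots,t_K>0$ such that $t_j\Phi_w-t_{j'}\Phi_{w'}$ is nonconstant whenever $(j,w)\ne(j',w')$.

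**Lemma 5.** *Let $\tau\to\infty$ along a sequence, let $c(\tau)\to c\ne0$ in $\mathbb C^{K+1}$, and put $E_w=\sum_jc_j(\tau)e^{i\tau t_j\Phi_w}$. Let $\alpha_w$ be continuous one-forms, independent of $\tau$, with $\sum_w|\alpha_w|$ bounded on $\mathcal X$. On $\mathcal X_z$ the sums run over paths from $z$. Suppose the distance from $\sum_wE_w\alpha_w$ to the range of $\mathcal E$ tends to zero. Then*
$$\alpha_\emptyset\wedge d\Phi_\emptyset=0,\qquad(\alpha_e+\pi_as_e\,\lambda_e^*\alpha_\emptyset)\wedge d\Phi_e=0\quad\text{for each }e=(z,a,z').$$

**Proof.** Since the range is closed, there are functions $h_\tau$, bounded in $C^1$, with $\mathcal Eh_\tau=\sum_wE_w\alpha_w+o(1)$. Along a subsequence, $h_\tau\to h$ uniformly. Expand $(I-\mathcal L)^{-1}$ in (7) as a geometric series and use $E_{w'}\circ\lambda_w=E_{ww'}$. This gives
$$dh_\tau=\sum_wE_w\hat\alpha_w+(I-\mathcal L)^{-1}\mathcal Bh+o(1). \tag{9}$$
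The forms $\hat\alpha_w$ do not depend on $\tau$, and $\sum_w|\hat\alpha_w|$ is bounded because $\tilde\beta<1$. The first of them are $\hat\alpha_\emptyset=\alpha_\emptyset$ and $\hat\alpha_e=\alpha_e+\pi_as_e\lambda_e^*\alpha_\emptyset$.

A nonconstant real-analytic function $\Phi$ has nonzero gradient almost everywhere. By the Riemann–Lebesgue lemma, $\int e^{i\tau\Phi}F\,dx\to0$ for every integrable $F$.

Fix $w$, and fix $j$ with $c_j\ne0$. Let $Y$ be a smooth vector field, compactly supported in the interior of $\mathcal X_z$, with $d\Phi_w(Y)=0$. Integration by parts gives
$$\int e^{-i\tau t_j\Phi_w}\,dh_\tau(Y)\,dx=-\int e^{-i\tau t_j\Phi_w}\,h_\tau\operatorname{div}Y\,dx\longrightarrow0 .$$
By (9) and dominated convergence in the sum over paths, the left side tends to $c_j\int\hat\alpha_w(Y)\,dx$, since every other term has a nonconstant phase. So this integral vanishes. Taking $Y=\vartheta\,(\partial_l\Phi_w\,\partial_{l'}-\partial_{l'}\Phi_w\,\partial_l)$ with arbitrary test functions $\vartheta$ gives $\hat\alpha_w\wedge d\Phi_w=0$. ∎

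**Lemma 6.** *For a persistent rival there is a positive analytic function $\rho$ on $\mathcal X$ such that $d\tilde u=\rho\,du$, $d\rho\wedge du_a=0$ for all $a$, and*
$$s_e\,(\rho\circ\lambda_e)=\beta\,\sigma_e\,\rho\qquad\text{for every edge }e. \tag{10}$$

**Proof.** Let $K$ be the codimension of $\mathcal W$. For each $\tau$ there is a unit vector $c(\tau)\in\mathbb C^{K+1}$ such that
$$\gamma^\tau(u)=\sum_{j=0}^Kc_j(\tau)e^{i\tau t_j\nu\cdot u}$$
belongs to $\mathcal W$. Pass to a sequence $\tau\to\infty$ along which $c(\tau)$ converges. Note that $\gamma^\tau(u\circ\lambda_w)=E_w$.

Define $P_\emptyset=1$ and $P_{ew}=\beta\pi_a\sigma_e\,(P_w\circ\lambda_e)$. Define $\tilde P_w$ in the same way, with $s_e$ in place of $\beta\sigma_e$. These weights are nonnegative, and they sum to $1/(1-\beta)$ and $1/(1-\tilde\beta)$ respectively. By (8), $\dot V=\sum_wP_wE_w$. In particular $\dot u$ is bounded uniformly in $\tau$.

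*Step 1: terms of order $\tau$.* If $k=1$, then $\tilde u=(\tilde g')^{-1}(g'(u))$. We take $\rho$ to be the derivative of this function of $u$, which is positive.

If $k\ge2$, then (8) gives
$$\frac{\mathcal R\gamma^\tau}{i\tau}=\sum_jt_jc_j(\tau)e^{i\tau t_j\Phi_\emptyset}\,d(\nu\cdot\tilde u)+O(1/\tau).$$
Lemma 5, with coefficients $t_jc_j(\tau)$, yields $d(\nu\cdot u)\wedge d(\nu\cdot\tilde u)=0$. This holds for a dense set of $\nu$, so
$$du_a\wedge d\tilde u_b+du_b\wedge d\tilde u_a=0\qquad\text{for all }a,b.$$

Work on a ball where $du_1\wedge du_2\ne0$. The equations with $a,b\in\{1,2\}$ give $d\tilde u_1=\rho\,du_1$ and $d\tilde u_2=\rho\,du_2$ with the same $\rho$. The others give $du_a\wedge(d\tilde u_b-\rho\,du_b)=0$ for $a=1,2$, so $d\tilde u_b=\rho\,du_b$ for all $b$. Differentiating gives $d\rho\wedge du_1=d\rho\wedge du_2=0$, so $\rho$ is constant. By analyticity, $d\tilde u=\rho\,du$ on all of $\mathcal X_z$. Finally $\rho>0$, because $\tilde H\,d\tilde u=d\pi=H\,du$ and both Hessians are positive definite.

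In both cases $d\rho\wedge du_a=0$.

*Step 2: terms of order one.* Write $\gamma=\gamma^\tau$, and let $h$ solve
$$h=\rho\,\gamma(u)+\sum_a\pi_a\mathcal S_ah .$$
The right side is a contraction on $C^1(\mathcal X)$ for the norm $\|h\|_\infty+\varepsilon\|dh\|_\infty$ with $\varepsilon$ small. So $h\in C^1(\mathcal X)$, and $h=\sum_w\tilde P_w\,(\rho\circ\lambda_w)E_w$. Differentiating the equation for $h$ gives
$$\mathcal Eh=\rho\,d(\gamma(u))+\gamma(u)\,d\rho+\sum_{a\in A}(\mathcal S_ah)\,d\pi_a .$$
From $d\tilde u=\rho\,du$, $H\,du=d\pi$ and (8), we also have
$$\mathcal R\gamma=\rho\,d(\gamma(u))+\rho\beta\sum_{a\in A}(\mathcal P_a\dot V)\,d\pi_a .$$

The terms of order $\tau$ cancel in the difference. We obtain $\mathcal Eh-\mathcal R\gamma=\sum_wE_w\alpha_w$, where $\alpha_\emptyset=d\rho$ and
$$\alpha_{ew}=\big[s_e\,(\tilde P_w\circ\lambda_e)(\rho\circ\lambda_{ew})-\rho\beta\sigma_e\,(P_w\circ\lambda_e)\big]\,d\pi_a .$$
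This difference lies in the range of $\mathcal E$ because $\gamma\in\mathcal W$, so Lemma 5 applies. By Step 1, $\lambda_e^*d\rho\wedge d\Phi_e=0$. Hence
$$\big[s_e\,(\rho\circ\lambda_e)-\beta\sigma_e\rho\big]\,d\pi_a\wedge d\Phi_e=0 .$$
The two-form is analytic and not identically zero, so (10) follows. ∎

**Proof of Theorem 2.** The nondegenerate pairs $(\theta,\omega)$ form a Borel set, by the continuity noted after the proof of Lemma 1. By Lemma 2 and Fubini's theorem, almost every $\theta$ is nondegenerate for almost every $\omega$. By Lemma 4 we may also assume that every rival is persistent. Theorem 1 gives $\tilde n=n$.

*Forecasts and discount factor.* Put $\chi(z,x)=\rho(z,x)\,xv_z>0$. By (5), equation (10) becomes
$$b_e\,(\chi\circ\lambda_e)=\beta\chi .$$
Take $e=e_z$ and evaluate at $p_z$. This gives $b_{e_z}=\beta>0$, and then $\chi\circ\lambda_{e_z}=\chi$. The iterates of $\lambda_{e_z}$ converge to $p_z$, so $\chi$ is constant on $\mathcal X_z$.

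Since $d\rho\wedge du_a=0$, it follows that $d(xv_z)\wedge du_a=0$ for all $a$. By N5, $xv_z$ is constant. Rescale each $C_z$ so that $v_z=\mathbf 1$, adjusting the $c_e$ accordingly. Then $\rho$ has a constant value $\rho_z$ on $\mathcal X_z$. Dividing (10) by $\rho_{z'}$ and summing over $z'$ gives
$$\tilde\beta=\beta\sum_{z'}\sigma_e(x)\,\frac{\rho_z}{\rho_{z'}} .$$
At a $z$ that maximizes $\rho_z$ this gives $\tilde\beta\ge\beta$. At one that minimizes it, $\tilde\beta\le\beta$. So $\tilde\beta=\beta$, and all $\rho_z$ are equal because $\sigma_e>0$. Now (10) gives $c_e=1$. This proves properties 1 and 2.

*Rewards.* We have $d\tilde u=\rho\,du$ and $d(f-q_0)=\sum_{a\ge1}\pi_a\,d\tilde u_a=\rho\,d(V-Q_0)$. So there are constants $\kappa_{z,a}$ with
$$f-q_a=\rho\,(V-Q_a)-\kappa_{z,a}\qquad\text{on }\mathcal X_z. \tag{11}$$
With $\varphi=f-\rho V$, this reads
$$xC_z\tilde r_{z,a}=\rho\,xr_{z,a}+\kappa_{z,a}+\varphi-\beta\mathcal P_a\varphi .$$
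The operator $(I-\beta\mathcal P_0)^{-1}$ preserves functions that are linear in $x$. The equation for $a=0$ therefore shows that $\varphi(z,x)=x\varphi_z$. This proves (4).

*Shock law.* Let $n\ge|A|$. On $\mathcal X_z$ we have $\tilde u=\rho u+y$ for a constant vector $y$. By N6 and analyticity, $u(\mathcal X_z)$ has nonempty interior. The identity $\nabla\tilde g(\rho u+y)=\nabla g(u)$ holds there, and hence on $\mathbb R^k$. Since $\nabla g$ determines the distribution function of the shock differences, their laws agree up to the scale $\rho$ and a translation.

It also follows that $\tilde\psi_a-\rho\psi_a$ is constant on the whole simplex. As action $a$ becomes dominant, $\psi_a\to E\epsilon_a$ and $\tilde\psi_a\to E\tilde\epsilon_a$. Comparing with (11) gives $\kappa_{z,a}=\rho E\epsilon_a-E\tilde\epsilon_a$.

*Converse.* Property 4 implies that $E\max_a(q_a+\tilde\epsilon_a)=E\max_a(q_a-\kappa_{z,a}+\rho\epsilon_a)$ for every $q\in\mathbb R^A$. With properties 1–3, the bounded function $\rho V(z,x(\zeta))+x(\zeta)\varphi_z$ therefore solves the second structure's Bellman equation on histories. Its action values are $\rho Q_a+\kappa_{z,a}+x(\zeta)\varphi_z$, which give the same choice probabilities. ∎

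**Proof of Corollary 1.** The relation $C_z\tilde T_a\tilde D_{z'}=T_aD_{z'}C_{z'}$ shows that $C_z=C$ does not depend on $z$. Summing over $z'$ gives $C\tilde T_a=T_aC$, and then $C\tilde D_z=D_zC$. For almost every $\theta$ the diagonal entries of $D_z$ are distinct, so $C$ has one nonzero entry in each row and column. Since $C\mathbf 1=\mathbf 1$, it is a permutation matrix. ∎

### D. A Fixed Shock Distribution

**Proof of Theorem 3.**

*Step 1: the subjective dynamics.* For almost every $(T_0,T_1)$, the matrix $T_0^{-1}T_1$ has simple eigenvalues, and the only common eigenvectors of $T_0$ and $T_1$ are multiples of $\mathbf 1$. Consider the real eigenvectors $y$ of $T_0^{-1}T_1$ that are not parallel to $\mathbf 1$ and for which $T_0y$ has no zero entry. They give finitely many entrywise ratios $y/(T_0y)$, none parallel to $\mathbf 1$.

Since $|Z|<n$, for almost every $D$ the vectors $D_z\mathbf 1$ are linearly independent and their span contains none of these ratios. We may also assume that $D_z^{-1}D_{z'}$ has distinct diagonal entries for $z\ne z'$, and that N1 and N2 hold.

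For a factored rival, the matrices $C_z$ of Theorem 1 are proportional to one another. Rescale them to a common $C$, so that $C\tilde T_a\tilde D_z=c_{a,z}T_aD_zC$. Then
$$\tilde D_z^{-1}\tilde D_{z'}=\frac{c_{a,z'}}{c_{a,z}}\,C^{-1}D_z^{-1}D_{z'}C .$$
So $c_{a,z}$ has the form $c_ac'_z$, and $C$ has one nonzero entry in each row and column.

Put $v=C\mathbf 1$, $\Delta=\sum_zc'_zD_z$ and $y=\Delta v$. Summing over $z$ gives $v=c_aT_ay$ for every $a$. Thus $y$ is an eigenvector of $T_0^{-1}T_1$, and $y/(T_0y)=c_0\Delta\mathbf 1$ lies in the span of the $D_z\mathbf 1$. Hence $y$ is parallel to $\mathbf 1$, and so is $v$. After rescaling, $C$ is a permutation matrix. Then $\sum_zc_{a,z}D_z\mathbf 1=\mathbf 1$, which forces $c_{a,z}=1$.

*Step 2: an equation for a second discount factor.* Relabel so that $C=I$, and suppose $\tilde\mu=\mu$. All value functions are now independent of $z$. By (U) the choice probabilities agree on $X$, so $\tilde V-\tilde Q_a=V-Q_a$. That is,
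$$(\tilde V-\tilde\beta\mathcal P_a\tilde V)-(V-\beta\mathcal P_aV)=x(\tilde r_a-r_a).$$
If $\tilde\beta=\beta$, then $\tilde V-V$ is linear, and the formula for the rewards follows.

Otherwise put $W=(\tilde\beta\tilde V-\beta V)/(\tilde\beta-\beta)$. Modulo the space $L$ of affine functions, each $\mathcal P_aW$ equals $(\tilde V-V)/(\tilde\beta-\beta)$. Therefore
$$(I-b\mathcal P_0)W-cV\in L,\qquad(\mathcal P_1-\mathcal P_0)W\in L, \tag{12}$$
with $b=\tilde\beta$ and $c=1$. Both $W$ and $V$ are analytic near $X$.

Take $\Theta_0$, $\Omega$ and $U$ from the proof of Lemma 1. Iterating the first equation in (12) extends $W$ to a bounded holomorphic function on $\Omega$, because the maps $\lambda_e$ contract $\Omega$ toward $B$. Let $\mathcal H$ be the space of bounded holomorphic functions on $\Omega$, modulo $L$. Let $\Sigma\subset U\times\mathbb C$ be the set of $(\theta,b)$ for which (12) has a nonzero solution $(W,c)\in\mathcal H\times\mathbb C$. It remains to show that $\Sigma$ has no point above almost every $\theta\in\Theta_0$.

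The operators $\mathcal P_a$ on $\mathcal H$ are holomorphic in $\theta$, and they are compact by Montel's theorem. So $I-b\mathcal P_0$ is Fredholm. Near any $(\theta,b)$, the first equation can therefore be used to eliminate all but finitely many coordinates of $(W,c)$, holomorphically. The existence of a nonzero solution then amounts to the vanishing of a family of holomorphic minors. Hence $\Sigma$ is a closed analytic set.

*Step 3: an open set of real parameters with no solution.* Let $p$ be uniform. Take $\theta$ near a parameter with $T_0=\mathbf 1p$, $T_1=(\mathbf 1p+I)/2$, $D_z=I/|Z|$, $\beta=0$, and $r_1-r_0$ nonconstant. For such $\theta$ we have $\mathcal P_1V\notin L$. Also, the affine map $y\mapsto yT_1^{-1}T_0$ is a strict Euclidean contraction of $XT_1$ into itself.

For $a=0,1$ we can write $\mathcal P_aW(x)=\Psi(xT_a)$, where
$$\Psi(y)=\sum_z(yD_z\mathbf 1)\,W\!\left(\frac{yD_z}{yD_z\mathbf 1}\right).$$
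By (12) and analyticity, $\Psi(y)-\Psi(yT_1^{-1}T_0)$ is affine on $XT_1$. Taking the supremum of the norm of the Hessian shows that $\Psi$ is affine there. Thus $\mathcal P_0W$ and $\mathcal P_1W$ lie in $L$. Then $W-cV\in L$ and $c\,\mathcal P_1V\in L$, so $c=0$ and $W\in L$. This holds for every complex $b$.

*Step 4: continuation.* Fix an interior parameter $\theta_1$ in the open set of Step 3, and take $\Theta_0$ with $\theta_1$ in its interior. Consider a chord of $\Theta_0$ through $\theta_1$. Restrict $\Sigma$ to $U_1\times\mathbb C$, where $U_1\subset\mathbb C$ is a connected neighborhood of the chord in its complexified line. The restriction has no points above some real interval. We claim that its irreducible components, which are countable in number, are points or vertical lines.

Suppose instead that $\Sigma_0$ is a component that is a nonvertical curve. Its projection to $U_1$ is open, so the complement $G$ of this projection is closed. Let $G^*$ be the set of points every neighborhood of which meets $G$ in a nonpolar set. Then $G^*\subset G$ is closed, and it is nonempty because $G$ contains an interval.

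Around a point of $G^*$ choose a disc above which $\Sigma_0$ avoids $b=0$. On this disc put
$$F(t)=\max\{-\log|b|:(t,b)\in\Sigma_0\},$$
with $F=-\infty$ on $G$. This function is upper semicontinuous because $\Sigma_0$ is closed. Near a point $(t,b)$ that attains the maximum, $\Sigma_0$ is the zero set of a Weierstrass polynomial in $b$. The average of $-\log|b_i|$ over its roots is harmonic, is at most $F$, and equals $F$ at $t$. So $F$ is subharmonic or identically $-\infty$.

Since $F=-\infty$ on a nonpolar set, it is identically $-\infty$ on the disc. Thus $G^*$ is also open, and $G=U_1$. This contradicts the existence of $\Sigma_0$ and proves the claim.

The projection of $\Sigma$ therefore meets every chord through $\theta_1$ in a countable set. Its intersection with $\Theta_0$ is $\sigma$-compact, so integration in polar coordinates shows that it is null. Exhausting $\Theta^F$ by countably many sets $\Theta_0$ completes the proof. ∎

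## References

[1] Y. Chang, A. Garcia, Z. Wang and L. Sun, "Structural estimation of partially observable Markov decision processes," arXiv:2008.00500.

[2] J. Rust, "Structural estimation of Markov decision processes," in *Handbook of Econometrics*, vol. 4, 1994.

[3] T. Magnac and D. Thesmar, "Identifying dynamic discrete decision processes," *Econometrica*, vol. 70, 2002.

[4] C. F. Manski, "Measuring expectations," *Econometrica*, vol. 72, 2004.

[5] V. J. Hotz and R. A. Miller, "Conditional choice probabilities and the estimation of dynamic models," *Review of Economic Studies*, vol. 60, 1993.

[6] P. Rawat and J. Rust, "Dynamic discrete choice and inverse reinforcement learning: Inferring preferences and beliefs from human behavior," arXiv:2608.24362.

[7] Y. An, Y. Hu and R. Xiao, "Dynamic decisions under subjective expectations: A structural analysis," *Journal of Econometrics*, vol. 222, 2021.

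[8] V. Aguirregabiria and A. Magesan, "Identification and estimation of dynamic games when players' beliefs are not in equilibrium," *Review of Economic Studies*, vol. 87, 2020.

[9] J. H. Abbring and Ø. Daljord, "Identifying the discount factor in dynamic discrete choice models," *Quantitative Economics*, vol. 11, 2020.

[10] T. Komarova, F. Sanches, D. Silva Junior and S. Srisuma, "Joint analysis of the discount factor and payoff parameters in dynamic discrete choice models," *Quantitative Economics*, vol. 9, 2018.

[11] Y. Hao, H. Kasahara and K. Shimotsu, "Semiparametric identification of the discount factor and payoff function in dynamic discrete choice models," arXiv:2507.19814.

[12] A. Norets and X. Tang, "Semiparametric inference in dynamic binary choice models," *Review of Economic Studies*, vol. 81, 2014.

[13] N. Buchholz, M. Shum and H. Xu, "Semiparametric estimation of dynamic discrete choice models," arXiv:1605.08369.

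[14] A. Y. Ng, D. Harada and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," *ICML*, 1999.

[15] H. Cao, S. N. Cohen and Ł. Szpruch, "Identifiability in inverse reinforcement learning," *NeurIPS*, 2021.

[16] S. Armstrong and S. Mindermann, "Occam's razor is insufficient to infer the preferences of irrational agents," *NeurIPS*, 2018.

[17] T. Makino and J. Takeuchi, "Apprenticeship learning for model parameters of partially observable environments," *ICML*, 2012.

[18] M. Kwon, S. Daptardar, P. Schrater and X. Pitkow, "Inverse rational control with partially observable continuous nonlinear dynamics," *NeurIPS*, 2020.

[19] R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg, "Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems," arXiv:2001.11809.

[20] H. Ito, S. Amari and K. Kobayashi, "Identifiability of hidden Markov information sources and their minimum degrees of freedom," *IEEE Transactions on Information Theory*, vol. 38, 1992.

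[21] G. Han and B. Marcus, "Analyticity of entropy rate of hidden Markov chains," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[22] D. Henry, *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations*. Cambridge University Press, 2005.

[23] A. Eremenko, "Exceptional values in holomorphic families of entire functions," *Michigan Mathematical Journal*, vol. 54, 2006.
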